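# Exact Block Lengths for Causal Discovery in Mixtures of DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

When data are pooled from several causal directed acyclic graphs (DAGs), two nodes can be dependent under every conditioning set although they are adjacent in none of the DAGs. Varıcı et al. (2024a) call such pairs *emergent edges* and suggest block-structured data as a source of further information. This paper determines how long the blocks must be. Each block consists of $b$ independent samples from one hidden component, the $n$ variables are finite-valued, and each component is faithful to its own DAG. We find the least $b$ at which the block distribution identifies the true edges of every mixture in a class. For at most $K$ components whose superposition has no strongly connected set of more than $c$ nodes, it is exactly $\min\{2K-1,\,2^{c+1},\,2^n\}$. With no bound on $K$, it is exactly $2^{\delta+1}-2$ when at most $\delta$ mechanisms vary ($1\le\delta<n$), exactly $4\sum_{s\le d}\binom{n-2}{s}$ for in-degree at most $d$ ($d\ge2$), and exactly $8$ for tree-structured DAGs ($n\ge3$). For trees, recovering the Markov equivalence classes of all components takes blocks of length $2n^2+O(n)$. All thresholds are worst cases over mixtures and alphabets, and the lower bounds apply to every method of inference.

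## 1 Introduction

### 1.1 Motivation

A population rarely follows a single causal model. Patients belong to different disease subtypes, and a feedback system passes through phases in which influence runs in different directions. A mixture of DAGs describes such data. The first question about a mixture is which node pairs are *true edges*, meaning adjacent in at least one component.

Varıcı et al. (2024a) showed why conditional independence (CI) tests on the pooled data cannot answer this question. Mixing creates emergent edges, which these tests cannot tell from true ones. Their subsequent work removes the ambiguity by interventions (Varıcı et al., 2024b). Their first paper also closes with an observational proposal: replace the independent samples by a *block mixture model*.

Blocks are often available. A subject may be measured a few times, or several cells may be taken from one tumor. The samples in a block share a component, but the component is unknown and the block is too short to estimate it. The number of components can also be enormous, since subjects differ in their parameters even when they share a graph. We therefore ask how long the blocks must be to identify the true edges, and whether the answer has to grow with the number of components.

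### 1.2 Contribution

The required length stays bounded as the number of components grows. It is governed by how much the causal orders of the components conflict. The table gives the exact worst-case values for finite-valued variables and faithful components. The number of components is unrestricted unless stated.

| Class of mixtures on $n\ge2$ nodes | Least identifying block length | Result |
|---|---|---|
| At most $K$ components, cycle size at most $c$ | $\min\{2K-1,\,2^{c+1},\,2^n\}$ | Theorem 2 |
| A common but unknown causal order | $4$ | Theorem 2 |
| All mixtures | $2^n$ | Theorem 2 |
| In-degree at most $d$, with $d\ge2$ | $4\sum_{s=0}^d\binom{n-2}{s}$ | Theorem 3 |
| At most $\delta$ varying mechanisms, $1\le\delta<n$ | $2^{\delta+1}-2$ | Theorem 4 |
| Tree-structured components, $n\ge3$ | $8$ | Theorem 6 |

The *cycle size* is the size of the largest strongly connected set in the superposition of the component DAGs. Three further results accompany these thresholds.

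- For every mixture with positive components, blocks of length three admit a second explanation in which each emergent edge is inseparable within every component (Theorem 1).
- Long enough blocks identify the maximal Markov equivalence classes among the components. No other feature of the distribution of component graphs is identified for all mixtures at any fixed length (Theorem 5). For trees, every component class is identified, at length $2n^2+O(n)$ (Theorem 7).
- Under a margin condition, a simple algorithm recovers the true edges from finitely many blocks without clustering them or estimating the number of components (Lemma 3).

### 1.3 Related Work

**Causal discovery in a mixture of DAGs.** Spirtes (1995), Saeed et al. (2020), and Strobl (2023) represent the CI relations of the pooled distribution graphically. Varıcı et al. (2024a) give necessary conditions for emergent edges, which they sharpen to a characterization for trees. Rank constraints can go beyond CI tests. Anandkumar et al. (2012) use them for mixtures of undirected models with sparse separators. Mazaheri et al. (2026) use them to identify a shared DAG generically, up to Markov equivalence. Both need the number of components to be small relative to the alphabets or the graph.

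**Mixtures with grouped samples.** The closest results are those of Rabani et al. (2014) and Vandermeulen & Scott (2019). Blocks of length $2K-1$ identify a mixture of $K$ arbitrary distributions, and this length is optimal. Vandermeulen & Scott also show that length four suffices, even against competitors with more components, when the components are linearly independent. That condition fails once the number of components exceeds the dimension of the space they span. The term $2K-1$ in our upper bound is due to these authors. Placing components on a line and matching moments is also their device, and goes back to classical moment theory (Karlin & Studden, 1966). Our contribution is the dependence of the threshold on causal structure, including lower bounds in which the competing mixtures have different true edges.

**Causal discovery from many environments.** Guo et al. (2023) identify a DAG from two samples per environment, and Karlsson & Krijthe (2023) detect confounding from similar data. Both assume a shared graph whose mechanisms vary independently of one another. We assume neither. Hidden Markov approaches use temporal dependence among finitely many regimes (Alexandrovich et al., 2016; Hulsman et al., 2026).

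**Quartic measures of dependence.** Four samples give an unbiased estimate of a squared dependence measure. This fact underlies the tests of Gretton et al. (2007) and Canonne et al. (2018), and our upper bounds multiply statistics of this kind.

## 2 Separability Framework for Block Mixtures

**DAG models.** Let $\mathbf V=\{1,\dots,n\}$ with $n\ge2$. Each variable $X_v$ has a finite alphabet with at least two values. We write $\mathsf P(\mathcal G)$ for the set of distributions that factorize according to a DAG $\mathcal G$. A distribution is *faithful* to $\mathcal G$ if its CI relations are exactly the d-separations of $\mathcal G$. For every DAG, Lebesgue-almost every choice of conditional probability tables is faithful (Meek, 1995). Faithful distributions are therefore dense in $\mathsf P(\mathcal G)$. A DAG is *tree-structured* if its skeleton is a tree.

A pair $(i,j)$ is *separable* in $p$ if $X_i\perp\!\!\!\perp X_j\mid X_S$ under $p$ for some $S\subseteq\mathbf V\setminus\{i,j\}$. If $p$ is faithful to $\mathcal G$, this holds exactly when $i$ and $j$ are nonadjacent in $\mathcal G$.

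**Mixture model.** A *mixture* $\mathcal M=(q_\ell,\mathcal G_\ell,p_\ell)_{\ell\in[K]}$ consists of finitely many positive weights $q_\ell$ summing to one, DAGs $\mathcal G_\ell$ on $\mathbf V$, and distributions $p_\ell$ faithful to $\mathcal G_\ell$. We write $\mathrm{pa}_\ell(v)$ for the parents of $v$ in $\mathcal G_\ell$. The set $\Delta$ consists of the nodes whose parent set or conditional distribution differs between some two components. The *superposition* is the directed graph containing every edge of every $\mathcal G_\ell$. Cycle size one means that the components share a topological order.

**Definition 1 (True and Emergent Edges)** *The set $\mathbf E_{\rm U}$ of true edges consists of the pairs adjacent in some $\mathcal G_\ell$. A pair outside $\mathbf E_{\rm U}$ is an emergent edge if it is not separable in the pooled distribution $p_{\rm M}=\sum_\ell q_\ell p_\ell$.*

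Earlier work assumes *mixture faithfulness*, which requires every CI relation of $p_{\rm M}$ to follow from the graphs and $\Delta$ (Saeed et al., 2020). We do not assume it.

**Definition 2 (Block Distribution)** *A block of length $b$ is obtained by drawing a hidden label $\ell$ from $q$ and then $b$ independent samples from $p_\ell$. Its distribution is*
$$P_b=\sum_\ell q_\ell\,p_\ell^{\otimes b}.\tag{1}$$

Two mixtures have the same $P_b$ if and only if they give the same value to $\sum_\ell q_\ell f(p_\ell)$ for every polynomial $f$ of degree at most $b$ in the entries of a distribution.

**Definition 3 (Separating Cover)** *A list of subsets of $\mathbf V\setminus\{i,j\}$ covers $(i,j)$ if, in each $\mathcal G_\ell$, some member of the list d-separates $i$ and $j$. For a pair outside $\mathbf E_{\rm U}$, the length of a shortest cover is denoted by $\tau(i,j)$.*

## 3 Causal Discovery Objective

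**Definition 4 (Threshold)** *The threshold $b^*$ of a class of mixtures is the least $b\ge1$ such that any two mixtures in the class with the same alphabets and the same $P_b$ have the same true edges.*

Below the threshold, no procedure recovers the true edges throughout the class, however many blocks it receives. We have three objectives.

- **Objective₁:** determine the threshold for the natural classes of mixtures.
- **Objective₂:** determine what blocks reveal about the individual DAGs and their orientations.
- **Objective₃:** recover the true edges from finitely many blocks.

## 4 Separability Analysis in Block Mixtures

We treat arbitrary DAGs first, then trees, and then estimation. Proofs are in Appendix A.

### 4.1 Separability in General Graphs

Short blocks can fail already for two nodes.

**Example.** For $x,y\in\{\pm1\}$ let $p_t(x,y)=\frac14\big(1+t(x+y)+xy/9\big)$. The two variables are independent exactly when $t=\pm\frac13$. Consider the uniform mixture over $t=\pm\frac13$, and the mixture over $t=-\frac12,0,\frac12$ with weights $\frac29,\frac59,\frac29$. The first three moments of $t$ agree, so the two mixtures have the same $P_3$. The edge is absent from every component of the first and present in every component of the second.

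A similar ambiguity affects every positive mixture.

**Theorem 1 (Blocks of Length Three)** *Let $\mathcal M$ have strictly positive components. Then $P_3=\sum_kq'_k\,(p'_k)^{\otimes3}$ for finitely many positive weights $q_k'$ and distributions $p'_k$ such that every CI relation of any $p'_k$ also holds in $p_{\rm M}$. In particular, each emergent edge is inseparable in every $p'_k$.*

The $p'_k$ need not be faithful to a DAG in general. If $p_{\rm M}$ has no CI relations, as happens under mixture faithfulness when $\Delta=\mathbf V$, then they are faithful to complete DAGs and no edge can be excluded.

Longer blocks give access to dependence within components. For disjoint node sets $A,B,S$ define
$$h_{AB|S}(p)=\tfrac12\sum_{x_A,x_B,x_S}\big[p(x_A,x_B,x_S)\,p(x_S)-p(x_A,x_S)\,p(x_B,x_S)\big]^2.\tag{2}$$
This nonnegative quartic vanishes exactly when $X_A\perp\!\!\!\perp X_B\mid X_S$ under $p$. For a list $\mathcal S=(S_1,\dots,S_\tau)$ let
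$$H_{ij}(\mathcal S)=\sum_\ell q_\ell\prod_{s=1}^{\tau}h_{ij|S_s}(p_\ell),\tag{3}$$
which is determined by $P_{4\tau}$.

**Lemma 1 (Block Markov Property)** *We have $H_{ij}(\mathcal S)=0$ if and only if $\mathcal S$ covers $(i,j)$. Hence, if $(i,j)$ is not a true edge of $\mathcal M$ and $b\ge4\tau(i,j)$, it is not a true edge of any mixture with the same $P_b$.*

The cover number can be bounded without reference to $K$.

**Lemma 2 (Size of a Cover)** *Let $(i,j)\notin\mathbf E_{\rm U}$.*

1. *If the cycle size is at most $c$ and all components have in-degree at most $d$, then $\tau(i,j)\le\sum_{s=0}^d\binom ms$, where $m=\min\{c-1,n-2\}$.*
2. *We always have $\tau(i,j)\le2^{|\Delta\setminus\{i,j\}|}$. If $i,j\notin\Delta$, then $\tau(i,j)=1$.*
3. *If all components are tree-structured, then $\tau(i,j)\le2$. If all have in-degree at most one, then $\tau(i,j)=1$.*

*In parts 1 and 3, the cover can be formed from nodes joined to $i$ or $j$ by a true edge.*

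Spending four samples on every candidate separating set may look wasteful. Our main results show that, in the worst case, no method does substantially better.

**Theorem 2 (Exact Threshold)** *Let $1\le c\le n$ and $1\le K\le\infty$, where $K=\infty$ means no restriction. For mixtures with at most $K$ components and cycle size at most $c$,*
$$b^*=\min\{2K-1,\ 2^{c+1},\ 2^n\}.$$
*The lower bound holds with alphabets of size at most eight.*

**Theorem 3 (Sparse Components)** *Let $1\le c\le n$ and $m=\min\{c-1,n-2\}$. For mixtures with any number of components, cycle size at most $c$, and component in-degree at most $d$,*
$$b^*=4\sum_{s=0}^{d}\binom ms\quad\text{if }d\ge2,\qquad b^*=4\quad\text{if }d=1.$$
*The lower bound holds with binary variables.*

**Theorem 4 (Few Varying Mechanisms)** *Let $1\le\delta\le n-1$. For mixtures with any number of components and $|\Delta|\le\delta$,*
$$b^*=2^{\delta+1}-2.$$
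*The lower bound holds with binary variables.*

**Idea of the lower bounds.** Start from an edge $i\to j$ and give its endpoints several common children. We choose their mechanisms so that conditioning on a child multiplies the odds ratio of $(X_i,X_j)$ by a constant. Each set $S$ of children then cancels the edge at its own value of the marginal odds ratio. At that value, the distribution also factorizes according to a DAG without the edge, in which the nodes of $S$ are mediators. A nonnegative polynomial certifying that the edge is absent must have a double zero at every such cancellation. This forces its degree up, and a duality argument turns the degree bound into two indistinguishable mixtures.

**What else can be learned.** Write $\mathcal H\preceq\mathcal G$ if every d-separation of $\mathcal G$ holds in $\mathcal H$. The *down-set* of a family of DAGs consists of all $\mathcal H$ below some member. Knowing the down-set is equivalent to knowing the maximal Markov equivalence classes in the family.

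**Theorem 5 (Limits of Block Data)**

1. *If two mixtures each have components from at most $\kappa$ Markov equivalence classes and have the same $P_{4\kappa}$, then their component DAGs have the same down-set.*
2. *Let $\mu$ and $\mu'$ be distributions over DAGs whose supports have the same down-set. For every $b$, there are two mixtures with the same $P_b$ in which the DAG of the hidden label has distribution $\mu$ and $\mu'$, respectively.*

There are finitely many equivalence classes, so a length depending only on $n$ identifies the down-set of every mixture. By part 2, no fixed length identifies anything more about the graphs for all mixtures. For example, it cannot identify the fraction of the population that has a given edge.

### 4.2 Properties of Tree Mixtures

A mixture of trees can have cycle size $n$, unbounded in-degree, and $\Delta=\mathbf V$. Its threshold is nevertheless constant.

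**Theorem 6 (True Edges of Tree Mixtures)** *For mixtures of any number of tree-structured DAGs on $n\ge3$ nodes, $b^*=8$. The lower bound holds with one five-valued variable and all others binary.*

This lower bound needs a separate argument. The construction of Section 4.1 contains triangles, whereas here both competing mixtures must consist of trees.

Longer blocks reveal the individual trees, with all the orientations that their Markov equivalence classes determine.

**Theorem 7 (Components of Tree Mixtures)** *For $n\ge3$, let $b^\dagger$ be the least block length that identifies the set of Markov equivalence classes of the components, over all mixtures of tree-structured DAGs and all finite alphabets. Then*
$$2(n-1)(n-2)\le b^\dagger\le2(n-1)(n+2).$$

**Remark 1** *The failures below the threshold in Theorems 3 (for $d\ge2$), 4, and 6 are not confined to exceptional mixtures. Draw sufficiently many components independently from each of the families without the edge $(i,j)$ used in the proofs, with parameters that have a density. Almost surely, the resulting mixture has a competitor in the class that contains the edge. These lower bounds in Theorems 3 and 6 also persist under mixture faithfulness.*

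### 4.3 Algorithmic Perspective

Let $e_{(x_i,x_j,x_S)}$ denote a standard basis vector, and set
$$\psi_S(x,x')=\mathbb 1\{x_S=x'_S\}\big(e_{(x_i,x_j,x_S)}-e_{(x_i,x'_j,x_S)}\big),$$
$$\phi_S(x^1,\dots,x^4)=\tfrac12\big\langle\psi_S(x^1,x^2),\psi_S(x^3,x^4)\big\rangle.$$

> **Algorithm 1**
>
> **Input:** $N$ independent blocks of length $4\tau$, a size bound $\sigma$, and a margin $\gamma>0$.
>
> **Stage 1.** For each pair $(i,j)$ and each list $\mathcal S$ of $\tau$ subsets of $\mathbf V\setminus\{i,j\}$ of size at most $\sigma$, let $\hat H_{ij}(\mathcal S)$ be the average over blocks of $\prod_{s}\phi_{S_s}(X^{4s-3},\dots,X^{4s})$.
>
> **Stage 2.** Return the pairs for which $\hat H_{ij}(\mathcal S)\ge\gamma/2$ for every list.

**Lemma 3 (Finite Samples)** *Suppose that every pair outside $\mathbf E_{\rm U}$ is covered by one of these lists, and that $H_{ij}(\mathcal S)\ge\gamma$ for every true edge and every list. Then Algorithm 1 returns $\mathbf E_{\rm U}$ with probability at least $1-\varepsilon$ whenever*
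$$N\ge8\gamma^{-2}\big((\sigma\tau+2)\log n+\log(1/\varepsilon)\big).$$

A positive margin always exists by Lemma 1, although it is small when an edge is weak or rare. If the graph of true edges has maximum degree $D$, Lemma 2 allows $\sigma=2D$, with $\tau=1$ for a common order and $\tau=2$ for trees. For fixed $D$ and $\gamma$, these cases need $O(\log n)$ blocks and polynomial time, whatever the number of components.

## 5 Discussion

**Summary.** Repeated observations can replace interventions in distinguishing true edges from emergent ones. We have found the exact block length in terms of the number of components, the cycle size, the in-degree, and the number of varying mechanisms. Four samples per block suffice under a common order and eight for trees, while arbitrary conflicts require $2^n$.

**Limitations.** The thresholds are worst-case values, and particular mixtures can be identified from shorter blocks. We assume independent samples within a block given its label, faithful components, and no hidden variables other than the label. The results are theoretical, and we report no experiments.

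**Future work.** The exact threshold remains open when $K$ is bounded together with the in-degree or $|\Delta|$. It would also be useful to know the best division of a fixed sample budget between the number of blocks and their length.

## A Proofs of the Main Results

### A.1 Two auxiliary lemmas

The first lemma is a standard fact about real polynomials, and the second is an application of convex duality.

**Lemma 4 (Double Zeros)** *Let $Q=Az-B$, where $A\ne0$ and $B$ are coprime real polynomials not involving the variable $z$. Let $O$ be open, and suppose that $Z=\{Q=0,\ A\ne0\}\cap O$ is nonempty. If a polynomial $f$ vanishes on $Z$, then $Q\mid f$. If also $f\ge0$ on $O$, then $Q^2\mid f$.*

**Proof** The polynomial $Q$ is irreducible. Division in $z$ gives $A^kf=Qg+R$ for some $k$, with $R$ free of $z$. The remainder vanishes on the projection of $Z$ to the other variables, which is a nonempty open set. Thus $R=0$ and $Q\mid f$. The polynomial $Q$ changes sign at each point of $Z$. If $f\ge0$ on $O$, then $f/Q$ must vanish on $Z$, and the first claim applies again. ∎

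**Lemma 5 (From Polynomials to Mixtures)** *Let $\mathcal N$ and $\mathcal A$ be nonempty sets of distributions, each distribution faithful to a specified DAG. Suppose that every polynomial of degree at most $b$ that vanishes on $\mathcal N$ and is nonnegative on $\mathcal A$ vanishes on $\mathcal A$. Let $\mathcal M$ be any mixture with components in $\mathcal N$ such that the tensors $p_\ell^{\otimes b}$ span $\mathcal W=\operatorname{span}\{p^{\otimes b}:p\in\mathcal N\}$. Then some mixture with components in $\mathcal N\cup\mathcal A$, at least one of them in $\mathcal A$, has the same $P_b$.*

Such an $\mathcal M$ exists because $\mathcal W$ is finite-dimensional.

**Proof** Let $C$ be the convex cone generated by $\mathcal W$ and the tensors $r^{\otimes b}$ for $r\in\mathcal A$. By hypothesis, a linear functional that is nonnegative on $C$ vanishes on $C$. By the supporting hyperplane theorem, $0$ lies in the relative interior of $C$, so $C$ is a linear subspace. In particular, $-r^{\otimes b}\in C$ for any $r\in\mathcal A$. This gives a relation
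$$\sum_ka_k\,r_k^{\otimes b}=\sum_\ell\lambda_\ell\,p_\ell^{\otimes b}$$
with a nonempty finite sum on the left, $a_k>0$, and $r_k\in\mathcal A$. Summing all entries gives $\sum_k a_k=\sum_\ell\lambda_\ell$. For small $\epsilon>0$, the weights $q_\ell-\epsilon\lambda_\ell$ on $p_\ell$ and $\epsilon a_k$ on $r_k$ define the required mixture. ∎

### A.2 Proof of Theorem 1

Let $E$ be the affine hull of the components, and let $O$ be the set of strictly positive distributions in $E$. The set $O$ is convex and relatively open. Let $O'\subseteq O$ consist of the points that violate every CI relation violated by $p_{\rm M}$. Each such relation defines a proper algebraic subset of $E$, because $p_{\rm M}\in E$. Hence $O'$ is dense in $O$.

Put $C=\operatorname{conv}\{p^{\otimes3}:p\in O'\}$. Then $P_3$ lies in the closure of $C$, and we must show that $P_3\in C$. Otherwise, a supporting hyperplane gives a polynomial $f$ of degree at most three with $f\ge0$ on $O$, $f\not\equiv0$ on $E$, and $\sum_\ell q_\ell f(p_\ell)=0$. Thus $f(p_\ell)=0$ for all $\ell$.

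Any two distinct zeros of $f$ in $O$ are local minima, and hence double roots on the line joining them. Since $\deg f\le3$, the polynomial vanishes on that line. The zero set of $f$ in $O$ is therefore convex. It contains the convex hull of the components, which has nonempty interior in $E$. So $f\equiv0$ on $E$, a contradiction. ∎

### A.3 Proof of Lemma 1

The terms of (3) are nonnegative. Their sum vanishes exactly when every component has a vanishing factor. By faithfulness, this says that $\mathcal S$ is a cover. A shortest cover for $\mathcal M$ is therefore also a cover for every mixture with the same $P_{4\tau(i,j)}$. ∎

### A.4 Proof of Lemma 2

We use a consequence of the local Markov property.

$(*)$ If $\mathrm{pa}(v)\subseteq S$, $u\notin S$, and $S\cup\{u\}$ contains neither $v$ nor a descendant of $v$, then $S$ d-separates $u$ and $v$.

**Part 1.** Let $C$ be the strongly connected component of $j$ in the superposition. After exchanging $i$ and $j$ if necessary, either $i\in C$ or $i$ is not reachable from $j$. Let $U$ be the set of nodes outside $C$ that have an edge into $C\cap\{i,j\}$. No node of $U$ is reachable from $C$, and $i,j\notin U$.

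For each $\ell$, choose $v\in C\cap\{i,j\}$ so that the other endpoint is not a descendant of $v$ in $\mathcal G_\ell$. By $(*)$, the set $U\cup(\mathrm{pa}_\ell(v)\cap C)$ d-separates $i$ and $j$. The part that depends on $\ell$ is a subset of $C\setminus\{i,j\}$ of size at most $d$, and $|C\setminus\{i,j\}|\le m$.

**Part 2.** If $i,j\notin\Delta$, then $\mathrm{pa}(i)\cup\mathrm{pa}(j)$ is the same in all components, and it d-separates $i$ and $j$ by $(*)$.

For the general bound, call an edge *fixed* if its head lies outside $\Delta$. Fixed edges occur in every component. Let $A_\ell$ consist of $i$, $j$, and their ancestors in $\mathcal G_\ell$. Define the *type* of $\ell$ as $(A_\ell\cap\Delta)\setminus\{i,j\}$. For a type $T$, start from the nodes of $\Delta\setminus(T\cup\{i,j\})$ and the common children of $i$ and $j$ outside $\Delta$. Let $R_T$ consist of these starting nodes and everything reachable from them by fixed edges. Put $B_T=\mathbf V\setminus R_T$.

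Let $\ell$ have type $T$. No starting node is in $A_\ell$, so $A_\ell\subseteq B_T$. The set $B_T$ is closed under taking parents in $\mathcal G_\ell$. Indeed, its nodes in $\Delta$ belong to $A_\ell$, and a node outside $\Delta$ with a parent in $R_T$ is itself in $R_T$. Moreover, $B_T$ contains no common child of $i$ and $j$, since such a child is outside $A_\ell$ and is therefore a starting node. Hence
$$p_\ell(x_{B_T})=\prod_{v\in B_T}p_\ell\big(x_v\mid x_{\mathrm{pa}_\ell(v)}\big),\tag{4}$$
and no factor involves both $x_i$ and $x_j$. So $S_T=B_T\setminus\{i,j\}$ separates the pair in every component of type $T$. There are at most $2^{|\Delta\setminus\{i,j\}|}$ types.

**Part 3.** Let $S\subseteq\mathbf V\setminus\{i,j\}$ contain all nodes joined to $i$ by a true edge. It blocks every collider-free path from $i$ to $j$ at the first interior node. With in-degree at most one there are no colliders, so $S$ alone is a cover. In a tree, the unique path is either collider-free or blocked by $\emptyset$, so $(\emptyset,S)$ is a cover. ∎

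### A.5 A family with many separating sets

Fix nodes $i,j$ and a set $W=\{w_1,\dots,w_m\}$ of other nodes, where $0\le m\le n-2$. In Sections A.5 to A.8, all remaining nodes of the constructions are isolated fair bits. They do not affect faithfulness, and we omit them.

Choose $\alpha_k\in(0,1)$ with $1-\alpha_k^2=2^{-2^{-k}}$. For a distribution $\pi$ on $\{\pm1\}^2$, define a distribution of $\pm1$-valued variables by
$$p_\pi(x)=\pi(x_i,x_j)\prod_{k=1}^m\frac12\Big(1+\alpha_k\,x_{w_k}\frac{x_i+x_j}{2}\Big).\tag{5}$$
This is linear in $\pi$. It factorizes according to the DAG $\mathcal G^*$ with edges $i\to j$ and $i\to w\leftarrow j$ for $w\in W$. For $S\subseteq W$ put
$$\theta_S=\prod_{w_k\in S}(1-\alpha_k^2)^{-1},\qquad Q_S(\pi)=\pi(1,1)\pi(-1,-1)-\theta_S\,\pi(1,-1)\pi(-1,1).$$
The numbers $\theta_S$ are distinct and lie in $[1,2)$, with $\theta_\emptyset=1$.

Let $\mathcal H_S$ be the following DAG. It is complete on $\{i\}\cup S$ with $i$ first, the parent set of $j$ is $S$, and each node of $W\setminus S$ has parents $i$ and $j$. Its in-degree is at most $\max\{|S|,2\}$, and $i,j$ are nonadjacent in it.

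**Lemma 6**

1. *For positive $\pi$, we have $X_i\perp\!\!\!\perp X_j\mid X_S$ under $p_\pi$ if and only if $Q_S(\pi)=0$. In that case $p_\pi\in\mathsf P(\mathcal H_S)$.*
2. *For almost every $\pi$, the distribution $p_\pi$ is faithful to $\mathcal G^*$.*

**Proof** Conditioning on either value of $X_{w_k}$ multiplies the odds ratio of $(X_i,X_j)$ by $(1+\alpha_k)(1-\alpha_k)$. The conditional odds ratio given $X_S$ thus equals one exactly when $Q_S(\pi)=0$. In that case $p_\pi(x_i,x_S,x_j)=p_\pi(x_i,x_S)\,p_\pi(x_j\mid x_S)$, and the remaining factors of (5) complete the factorization for $\mathcal H_S$.

For part 2, CI relations are polynomial conditions on $\pi$. So it suffices to show that each pair that is d-connected in $\mathcal G^*$ given a set $S$ is dependent given $X_S$ for some $\pi$, possibly with zero entries. Part 1 handles $(i,j)$. By the symmetry of (5) in $i$ and $j$, the remaining cases reduce to the pairs $(i,w_k)$ and $(w_k,w_l)$ with $i\notin S$.

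Take $X_j=1$ and $X_i$ uniform. Given any attainable value of $X_S$, the variable $X_i$ has variance $v>0$. The conditional covariances of the two pairs are $\alpha_kv/2$ and $\alpha_k\alpha_lv/4$, and both are nonzero. ∎

### A.6 Proof of Theorem 2

Let $m=\min\{c-1,n-2\}$, so that $2^{m+2}=\min\{2^{c+1},2^n\}$.

**Upper bound.** Lemmas 1 and 2 give $b^*\le2^{m+2}$. For completeness, we recall why $2K-1$ suffices. Suppose two mixtures with at most $K$ components each put different total weights on a distribution $p$. A product of at most $2K-1$ affine functions vanishes at all their other components but not at $p$, so their $P_{2K-1}$ differ. Equal block distributions thus imply equal sets of component distributions, and by faithfulness equal true edges.

**Lower bound.** We construct a line consisting entirely of faithful distributions. For $|t|<2$ let
$$\pi_t(1,1)=\frac{2+t}6,\qquad\pi_t(-1,-1)=\frac{2-t}6,\qquad\pi_t(1,-1)=\pi_t(-1,1)=\frac16.$$
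Then $Q_S(\pi_t)=0$ exactly when $t=\pm\sqrt{4-\theta_S}$. Call these $J=2^{m+1}$ distinct values *special*.

Let $X\sim p_{\pi_t}$. Take binary vectors $Y$ indexed by $\{i\}\cup W$ and $Y'$ indexed by $\{j\}\cup W$, each faithful to a complete DAG, with $X,Y,Y'$ independent. Let node $v$ carry those of $X_v,Y_v,Y'_v$ that are defined. The resulting distribution $r_t$ is affine in $t$ and has alphabets of size at most eight.

A CI relation holds in $r_t$ if and only if it holds for each of $X$, $Y$, and $Y'$, with undefined coordinates read as constants. Every pair other than $(i,j)$ is dependent under all conditioning sets, through $Y$ or $Y'$. There are therefore two cases.

- If $t$ is not special, $r_t$ has no CI relations and is faithful to a complete DAG with $i$ first.
- If $t$ is special for $S$, the only CI relation is that between $i$ and $j$ given $S$. Then $r_t$ is faithful to the DAG obtained by deleting $i\to j$ from a complete DAG with order $i,S,j,W\setminus S$.

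Node $i$ is a source in all these DAGs, so any mixture of them has cycle size at most $m+1\le c$.

For $t_1<\dots<t_R$, the divided-difference coefficients $\lambda_a=\prod_{a'\ne a}(t_a-t_{a'})^{-1}$ alternate in sign and annihilate polynomials of degree at most $R-2$. Hence
$$\sum_{a\text{ even}}|\lambda_a|\,r_{t_a}^{\otimes(R-2)}=\sum_{a\text{ odd}}|\lambda_a|\,r_{t_a}^{\otimes(R-2)},$$
and the two sides have equal total weight. Take $R=\min\{2K,2J+1\}$, with $t_a$ special exactly when $a$ is even. After normalization, the two sides are mixtures with at most $K$ components each, and only the second has the edge $(i,j)$. Therefore $b^*\ge R-1=\min\{2K-1,2^{m+2}\}$. ∎

### A.7 Proof of Theorem 3

Lemmas 1 and 2 give the upper bounds. The example in Section 4.1, with isolated nodes added, gives the lower bound for $d=1$.

Let $d\ge2$, $\mathcal F=\{S\subseteq W:|S|\le d\}$, and $b=4|\mathcal F|-1$. Let $\mathcal N$ consist of the distributions faithful to some $\mathcal H_S$ with $S\in\mathcal F$. Let $\mathcal A$ consist of the $p_\pi$ faithful to $\mathcal G^*$. All these DAGs have in-degree at most $d$ and have $i$ as a source, so their mixtures belong to the class.

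Suppose $f$ has degree at most $b$, vanishes on $\mathcal N$, and is nonnegative on $\mathcal A$. By density, it vanishes on each $\mathsf P(\mathcal H_S)$. Homogenize $f(p_\pi)$ to a form $F(\pi)$ of degree $b$, using the sum of the entries of $\pi$. By Lemma 6, $F$ is nonnegative on the positive orthant and vanishes there whenever some $Q_S$ with $S\in\mathcal F$ does.

By Lemma 4, each $Q_S^2$ divides $F$. The $Q_S$ are irreducible and pairwise nonproportional, so the product of their squares divides $F$. That product has degree $4|\mathcal F|>b$, so $F=0$. Lemma 5 now gives two mixtures with the same $P_b$, exactly one of which has the edge $(i,j)$. ∎

### A.8 Proof of Theorem 4

**Upper bound.** Let $(i,j)$ not be a true edge of $\mathcal M$. For a fixed conditional distribution $k$, the quadratic
$$g_{k,S}(p)=\sum_{x_i,x_j,x_S}\big[p(x_i,x_j,x_S)-k(x_i\mid x_S)\,p(x_j,x_S)\big]^2$$
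vanishes only if $X_i\perp\!\!\!\perp X_j\mid X_S$. Suppose a product of factors $h_{ij|S}$ and $g_{k,S}$ has degree at most $b$ and vanishes on every component of $\mathcal M$. As in Lemma 1, no mixture with the same $P_b$ then has the edge. We exhibit such a product in each case.

- **Case 1: $i,j\in\Delta$.** Lemma 2 gives degree at most $4\cdot2^{\delta-2}\le2^{\delta+1}-2$.
- **Case 2: $i,j\notin\Delta$.** Lemma 2 gives degree four, which suffices for $\delta\ge2$. If $\delta=1$, a simple cycle of the superposition would have at most one edge that is not fixed, and so would lie in one component. The superposition is thus acyclic, and we may assume that $j$ is not a descendant of $i$ in it. Take $S=\mathrm{pa}(i)$ and let $k$ be the invariant mechanism of $i$. Then $g_{k,S}$ vanishes on all components and has degree two.
- **Case 3: $i\notin\Delta$ and $j\in\Delta$.** For each nonempty type $T$ in the proof of Lemma 2, use $h_{ij|S_T}$. For $T=\emptyset$, we have $B_\emptyset\cap\Delta=\{j\}$. All factors of (4) involving $x_i$ are then invariant and do not involve $x_j$. Normalize their product over $x_i$ to obtain $k(x_i\mid x_{S_\emptyset})$, choosing $k$ arbitrarily where the normalizer is zero. Then $g_{k,S_\emptyset}$ vanishes on all components of this type. The total degree is at most $4(2^{\delta-1}-1)+2=2^{\delta+1}-2$.

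**Lower bound.** Use Section A.5 with $m=\delta-1$. By Fubini's theorem, we can fix a positive marginal for $X_i$ with two properties. Among distributions with that marginal, the faithful ones are dense in each $\mathsf P(\mathcal H_S)$, and those faithful to $\mathcal G^*$ are dense in the family (5). Define $\mathcal N$ and $\mathcal A$ as in Section A.7, using all $S\subseteq W$ and only distributions with this marginal. Their mixtures have $\Delta\subseteq W\cup\{j\}$.

Parametrize $\pi$ by $r=\pi(X_j=1\mid X_i=1)$ and $s=\pi(X_j=1\mid X_i=-1)$. Then $p_\pi$ is affine in $(r,s)\in(0,1)^2$, and $Q_S$ is a positive constant multiple of
$$r\big(1+(\theta_S-1)s\big)-\theta_Ss.$$
These polynomials satisfy the hypotheses of Lemma 4 and are pairwise nonproportional. The one for $S=\emptyset$ is linear, and the others are quadratic.

If $f$ vanishes on $\mathcal N$ and is nonnegative on $\mathcal A$, then $f(p_\pi)$ is divisible by $\prod_SQ_S^2$. This product has degree $2+4(2^m-1)=2^{\delta+1}-2$. Lemma 5 therefore applies with $b=2^{\delta+1}-3$. ∎

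### A.9 Proof of Theorem 5

**Part 1.** Let $h_{\mathcal G}$ be the sum of (2) over all d-separations of $\mathcal G$. If $p$ is faithful to $\mathcal H$, then $h_{\mathcal G}(p)=0$ exactly when $\mathcal H\preceq\mathcal G$. Multiply $h_{\mathcal G}$ over representatives of the classes of the first mixture. The product is nonnegative, has degree at most $4\kappa$, and vanishes on all components of that mixture. It therefore vanishes on all components of the second. This gives one inclusion of down-sets, and symmetry gives the other.

**Part 2.** Let $\mathcal D$ be the common down-set and $u$ the uniform distribution. Let $C_{\mathcal G}$ be the convex hull of the tensors $p^{\otimes b}$ with $p$ faithful to $\mathcal G$. Its closure contains $u^{\otimes b}$, and contains $C_{\mathcal H}$ whenever $\mathcal H\preceq\mathcal G$. For each $\mathcal H\in\mathcal D$, fix a point $z_{\mathcal H}$ in the relative interior of $C_{\mathcal H}$. Choose $\eta>0$ so that $\eta|\mathcal D|$ is smaller than every positive value of $\mu$ and $\mu'$.

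Partition $\mathcal D$ into sets $\mathcal D_{\mathcal G}$ indexed by the support of $\mu$, such that $\mathcal G\in\mathcal D_{\mathcal G}$ and all members of $\mathcal D_{\mathcal G}$ lie below $\mathcal G$. Put
$$y_{\mathcal G}=u^{\otimes b}+\frac{\eta}{\mu(\mathcal G)}\sum_{\mathcal H\in\mathcal D_{\mathcal G}}\big(z_{\mathcal H}-u^{\otimes b}\big).$$
This is a convex combination of points in the closure of $C_{\mathcal G}$, with positive weight on the relative interior point $z_{\mathcal G}$. Hence $y_{\mathcal G}\in C_{\mathcal G}$. It follows that
$$\sum_{\mathcal G}\mu(\mathcal G)\,y_{\mathcal G}=u^{\otimes b}+\eta\sum_{\mathcal H\in\mathcal D}\big(z_{\mathcal H}-u^{\otimes b}\big)$$
is the block distribution of a mixture whose DAG has distribution $\mu$. The same construction for $\mu'$ gives the same right side. ∎

### A.10 Proof of Theorem 6

Lemmas 1 and 2 give $b^*\le8$. For the lower bound, let $X_i$ and $X_j$ be binary and let a third variable $X_w$ take values in $\{1,\dots,5\}$. Consider the trees
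$$\mathcal T_1:\ i\to w\leftarrow j,\qquad\mathcal T_2:\ i\leftarrow w\to j,\qquad\mathcal T:\ i\to j\leftarrow w,$$
in each of which all other nodes are binary children of $w$. Let $\mathcal N$ consist of the distributions faithful to $\mathcal T_1$ or $\mathcal T_2$, and $\mathcal A$ of those faithful to $\mathcal T$. By Lemma 5 and density, it suffices to prove the following claim.

*If $f$ has degree at most seven, vanishes on $\mathsf P(\mathcal T_1)\cup\mathsf P(\mathcal T_2)$, and is nonnegative on $\mathsf P(\mathcal T)$, then it vanishes on $\mathsf P(\mathcal T)$.*

Fix arbitrary mechanisms for the other nodes. After homogenization, $f$ becomes a form of degree seven in five $2\times2$ matrices $M_z=\big(p(x_i,x_j,X_w=z)\big)_{x_i,x_j}$. Put $M=\sum_zM_z$.

**Step 1: factoring $f$.** Positive tables with $\det M=0$ factorize according to $\mathcal T_1$. By Lemma 4, $f=(\det M)\,g$ for a form $g$ of degree five. Positive tables with all $\det M_z=0$ factorize according to $\mathcal T_2$, so $g$ vanishes on those among them with $\det M\ne0$. After substituting $M_z=s_zt_z^\top$ with $s_z,t_z\in\mathbb R^2$, the polynomial $g$ vanishes on a nonempty open set, and hence identically.

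The kernel of this substitution is generated by the determinants $\det M_z$. Indeed, modulo these determinants, every monomial reduces to one that does not contain both diagonal entries of any $M_z$. Distinct reduced monomials have distinct images. Thus there are cubic forms $g_z$ with
$$f=\det M\cdot\sum_{z=1}^5g_z\det M_z.\tag{6}$$

**Step 2: restricting to $\mathcal T$.** The positive tables with $X_i\perp\!\!\!\perp X_w$ are
$$M_z=\begin{pmatrix}a_0\,\alpha_z&a_0(\omega_z-\alpha_z)\\a_1\,\beta_z&a_1(\omega_z-\beta_z)\end{pmatrix},\qquad a_0,a_1>0,\quad0<\alpha_z,\beta_z<\omega_z.$$
Write $u_z=\alpha_z-\beta_z$. Then $\det M_z=a_0a_1\omega_zu_z$ and $\det M=a_0a_1(\sum_z\omega_z)(\sum_zu_z)$. In these parameters, (6) becomes
$$F=(a_0a_1)^2\Big(\sum_z\omega_z\Big)\Big(\sum_zu_z\Big)\Big(\sum_z\omega_z\,g_z\,u_z\Big),$$
and $F\ge0$ on the parameter domain.

**Step 3: $F$ vanishes to order four at $u=0$.** Fix $(a,\omega,\beta)$ in the domain and expand in $u$. There are no constant or linear terms. The quadratic term is a positive multiple of $(\sum_zu_z)(\sum_z\omega_zg_z^\circ u_z)$, where $g_z^\circ$ is the value of $g_z$ at $u=0$. This product of linear forms is nonnegative, so the second form is a multiple of the first. Hence
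$$\omega_1g_1^\circ=\dots=\omega_5g_5^\circ$$
on an open set, and therefore as polynomials in $(a,\omega,\beta)$. The common value is divisible by $\omega_1\cdots\omega_5$ but has degree at most four in $\omega$, so it is zero.

The quadratic term of $F$ thus vanishes. The cubic term is odd in $u$, so nonnegativity forces it to vanish too. Consequently $F\in I^4$, where $I$ is the ideal generated by the differences $\alpha_z-\beta_z$.

**Step 4: counting degrees.** Write $F=\sum_{k=0}^7a_0^ka_1^{7-k}F_k(\omega,\alpha,\beta)$. Each $F_k$ lies in $I^4$. It has degree at most $k$ in $\alpha$ and at most $7-k$ in $\beta$. If $k\le3$, then for fixed $(\omega,\beta)$ it is a polynomial of degree at most three in $\alpha$ that vanishes to order four at $\alpha=\beta$, so it is zero. If $k\ge4$, the same argument applies with $\alpha$ and $\beta$ exchanged. Hence $F=0$, and the claim follows by continuity. ∎

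### A.11 Proof of Theorem 7

**Upper bound.** For a tree-structured $\mathcal G$, let $F_{\mathcal G}$ be the product of the following factors:

- $h_{uv|\emptyset}\cdot h_{uv|\mathbf V\setminus\{u,v\}}$ for each edge $u-v$;
- for each path $u-k-v$, the factor $h_{uv|\{k\}}$ if $k$ is a collider on it, and $h_{uv|\emptyset}$ otherwise.

Its degree is at most $8(n-1)+4\binom{n-1}2=2(n-1)(n+2)$.

Let $p$ be faithful to a tree $\mathcal G'$. By the proof of part 3 of Lemma 2, the factors of the first kind are all positive exactly when $\mathcal G'$ contains every adjacency of $\mathcal G$. Both graphs are trees, so this means that their skeletons coincide. Given that, the factors of the second kind are all positive exactly when the v-structures coincide.

Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma & Pearl, 1990). So $\sum_\ell q_\ell F_{\mathcal G}(p_\ell)>0$ exactly when the class of $\mathcal G$ occurs in the mixture.

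**Lower bound.** Let node $n$ carry a vector $Z\sim\pi$ in $\{\pm1\}^{n-1}$. For $u<n$, let $X_u$ be $Z_u$ flipped independently with probability $1/4$. This distribution is linear in $\pi$ and factorizes according to the star directed away from $n$.

It is faithful to that star for almost every $\pi$. For positive $\pi$, the center and a leaf are dependent given any set of other leaves. Two leaves $u,v$ are dependent given any set of other leaves when $Z_u,Z_v$ are correlated and jointly independent of the remaining coordinates. No additional CI relation therefore holds identically in $\pi$. Let $\mathcal A$ be the set of faithful members of this family.

Let $\mathcal T_{uv}$ be the star with the edges at $u$ and $v$ reversed, and let $\mathcal N$ consist of the distributions faithful to some $\mathcal T_{uv}$. Let $Q_{uv}(\pi)$ be the determinant of the marginal table of $(Z_u,Z_v)$. When it vanishes, $X_u\perp\!\!\!\perp X_v$ and the distribution lies in $\mathsf P(\mathcal T_{uv})$.

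The $Q_{uv}$ are pairwise nonproportional irreducible quadratics to which Lemma 4 applies. As in Section A.7, a polynomial that vanishes on $\mathcal N$ and is nonnegative on $\mathcal A$ restricts to a multiple of $\prod_{u<v}Q_{uv}^2$. Lemma 5 thus applies with $b=4\binom{n-1}2-1$. Exactly one of the resulting mixtures contains a star without v-structures. ∎

### A.12 Proofs of Remark 1 and Lemma 3

**Remark 1.** Consider one of the polynomially parametrized families making up $\mathcal N$. Suppose the tensor powers drawn so far do not span the space generated by that family. Then the parameters that fail to enlarge their span satisfy a nontrivial polynomial equation. So finitely many draws almost surely meet the spanning condition of Lemma 5.

For mixture faithfulness, average both competing mixtures with the same additional mixture. Use the empty DAG for its components in Theorem 3, and $\mathcal T_1$ in Theorem 6. This preserves class membership, equality of block distributions, and the disagreement about $(i,j)$. The convex hull of the faithful distributions of any DAG has nonempty interior in the simplex, since its closure contains all point masses. We can therefore choose the addition so that the common pooled distribution has no CI relations. Mixture faithfulness then holds for both mixtures. ∎

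**Lemma 3.** For two independent samples from $p$, the coordinates of $\mathbb E\,\psi_S$ are the bracketed terms of (2). Hence $\mathbb E\,\phi_S=h_{ij|S}(p)$, and $|\phi_S|\le1$. Disjoint quadruples in a block are independent given its label, so $\hat H_{ij}(\mathcal S)$ is unbiased for $H_{ij}(\mathcal S)$.

By Hoeffding's inequality, each estimate errs by at least $\gamma/2$ with probability at most $2e^{-N\gamma^2/8}$. There are at most $n^{\sigma\tau+2}/2$ estimates. A union bound and Lemma 1 complete the proof. ∎

## B Generalization to Continuous Variables

The identification statement of Lemma 1 also holds when the components have densities with respect to a common product of σ-finite measures. The upper bounds $2^{c+1}$ and $2^n$, and those of Theorems 3 and 6, therefore hold for such variables as well.

List the components of two mixtures as $p_1,\dots,p_R$. Let $\lambda_a$ be their weights, with negative signs for the second mixture, and suppose that $\sum_a\lambda_ap_a^{\otimes4\tau}=0$. Let $\mathcal L\subseteq\mathbb R^R$ be the span of the vectors $(p_a(B))_a$ over measurable sets $B$. Evaluating on product sets and using multilinearity gives
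$$\sum_a\lambda_a\prod_{t=1}^{4\tau}v_t(a)=0\qquad\text{for all }v_1,\dots,v_{4\tau}\in\mathcal L.\tag{7}$$

Each vector of $\mathcal L^\perp$ is a linear relation among the measures $p_a$, and hence among their marginal densities almost everywhere. Taking a finite basis of $\mathcal L^\perp$ shows that $(p_a(x_A))_a\in\mathcal L$ for every $A\subseteq\mathbf V$ and almost every $x$.

Let $D_S(p;x)$ denote the bracketed term of (2) for the pair $(i,j)$, now formed from densities. Let $(S_1,\dots,S_\tau)$ be a cover for the first mixture. Expanding the squares and applying (7) gives
$$\sum_a\lambda_a\prod_{s=1}^\tau D_{S_s}(p_a;x^s)^2=0\qquad\text{for almost every }(x^1,\dots,x^\tau).$$
The terms from the first mixture vanish almost everywhere. The remaining terms have a common sign, so each of them vanishes almost everywhere too. Each is a product of functions of separate arguments, so one of its factors vanishes almost everywhere. Thus $(i,j)$ is separable in every component of the second mixture, and by faithfulness it is not a true edge there. ∎
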